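# Stackelberg Thresholds on General Networks and the Response of Traffic to Demand

Claude

*Autonomous unpublished manuscript*

**Abstract—** The Stackelberg threshold of a routing game is the fraction of drivers that a coordinator must control to bring the total travel time below that of a Nash equilibrium. Formulas for it have been available for parallel links. We treat general networks by relating the threshold to the way the equilibrium moves when demand grows. Throughout, the equilibrium is assumed regular, that is, smooth, strictly complementary and nondegenerate.

Barring ties, this response determines the *local* threshold, which counts only improvements arbitrarily close to the equilibrium. This holds on every network, for any number of origin-destination pairs, with vertical or horizontal queues. For one pair, the local threshold is either zero or the smallest traffic share among the links whose share rises with demand.

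For one pair and nondecreasing latencies, we then determine how well this formula describes the unrestricted threshold. It is exact for all convex latencies on series-parallel networks, and no other acyclic network has this property. For affine latencies on $n$ nodes it is correct within a factor $n/2$, and achieving a factor $n^{1-\delta}$ is NP-hard for every $\delta>0$.

## I. Introduction

### A. Motivation and related work

Before recruiting drivers to follow route advice, a planner would like to know how many are needed. A small group often achieves nothing, because selfish drivers fill the space that it vacates. The compliance rate at which improvement becomes possible is the *Stackelberg threshold*.

Sharma and Williamson [14] introduced the threshold and computed it for parallel links with affine latencies. Jebbari, Krichene, Reilly and Bayen [8] computed it for parallel links with horizontal queues, in the model of [10]. They asked whether their results extend to other topologies. To our knowledge, no formula for the threshold has been given beyond parallel links.

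Work on general networks has addressed neighboring questions. Roughgarden's guarantee for optimal Stackelberg strategies on parallel links [12] fails in general [3]. The compliance needed to reach the system optimum is studied in [9], [15]. Threshold effects for a fleet that minimizes its own cost appear in [1], [16].

Our starting point is a feature of the formula in [8]: it is written in terms of the demands at which the uncontrolled equilibrium changes its support. This suggests that the effect of control can be read from the effect of demand. For regular equilibria (Definition 3), we prove the following.

1. **A formula on every network.** Barring ties, the derivative of the equilibrium with respect to demand determines the local threshold (Theorem 1). For one origin-destination pair, the threshold is zero if a shortest-route test detects a useful unused route. Otherwise it is the smallest share of a link whose share is rising (Corollary 1). Evaluating the formula requires flows, travel times and their variation with demand, but no latency model.
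2. **Horizontal queues.** Suppose there is one pair, congested branches have negative slope, and used free-flow links connect the origin to the destination. Then the local threshold is the smallest share on the forward links of one explicit path. It is at most the fraction of total travel time spent in free flow (Theorem 2).
3. **The unrestricted threshold.** For one pair and convex nondecreasing latencies, the formula is exact on series-parallel networks. On every other acyclic network, some such latencies make it wrong by an arbitrarily large factor (Theorem 4).
4. **Approximability.** For one pair and nondecreasing affine latencies, the formula is correct within a factor $n/2$ (Theorem 3). A factor $n^{1-\delta}$ is NP-hard to achieve, even on acyclic networks (Theorem 5).

Several tools are classical. Differentiability of equilibria with increasing latencies is studied in [4], [5]. The cancellation in Lemma 2 is the reciprocity principle of electrical networks. Lemma 3 is in the spirit of the ripple theorem of Granot and Veinott [7]. Series-parallel networks play a similar role for Braess's paradox [11], and our reduction builds on the generalized Braess graphs of [13].

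### B. Organization of the article

Section II sets up the game. Section III studies the response to demand, and Section IV derives the local threshold from it. Section V treats the unrestricted threshold, and Section VI its complexity. Section VII states what remains open.

## II. Definitions and previous results

### A. Routing game on a general network

Let $G=(V,E)$ be a directed multigraph with $n$ nodes and $m$ links. Each origin-destination pair $i$ has a demand $r_i>0$, and its routes are the simple paths from its origin to its destination. The link flows obtained by routing all demands form a polytope $P\subset\mathbb R^E$. When there is one pair, we write $o,d,r$ for its origin, destination and demand, and assume that every node and link lies on a route.

A link $e$ is described by the set $\Gamma_e\subset\mathbb R_+^2$ of its possible (flow, latency) pairs. Two cases are of particular interest.

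- *Vertical queues.* The set $\Gamma_e$ is the graph of a continuous nondecreasing function $\ell_e$.
- *Horizontal queues* [8], [10]. The set $\Gamma_e$ consists of a free-flow branch $[0,x_e^{\max}]\times\{a_e\}$ and a congested branch. The latter is the graph of a decreasing bijection from $(0,x_e^{\max})$ onto $(a_e,\infty)$.

A *state* is a pair $(x,\tau)$ with $x\in P$ and $(x_e,\tau_e)\in\Gamma_e$ for all $e$. Its cost is $C(x,\tau)=\langle x,\tau\rangle$.

### B. Stackelberg routing game

**Definition 1: $\alpha$-equilibrium.** Let $\alpha\in[0,1)$. A state $(x,\tau)$ is an $\alpha$-equilibrium if
$$x=\alpha p+(1-\alpha)q,\qquad p\in P,\qquad q\in\arg\min_{P}\langle\tau,\cdot\rangle .$$
Here $s=\alpha p$ is the leader's flow. The followers' flow $y=(1-\alpha)q$ uses only shortest routes. A $0$-equilibrium is a Nash equilibrium.

The leader can imitate followers, so an $\alpha$-equilibrium is also an $\alpha'$-equilibrium for every $\alpha'\ge\alpha$. If a strategy induces several equilibria, we admit all of them. This is an optimistic convention, as is that of [8].

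**Definition 2: Thresholds.** Fix a Nash equilibrium $(f,\lambda)$, and call a state *improving* if its cost is less than $C(f,\lambda)$.

- The *Stackelberg threshold* $\alpha^\star$ is the infimum of the $\alpha$ for which an improving $\alpha$-equilibrium exists.
- The *local threshold* $\alpha^{\rm loc}$ is the infimum of the $\alpha$ for which improving $\alpha$-equilibria exist arbitrarily close to $(f,\lambda)$.

An infimum or minimum over an empty set of compliance rates is taken to be $1$. Clearly $\alpha^\star\le\alpha^{\rm loc}$.

### C. Regular equilibria

Let $P_0$ be the face of $P$ on which $\langle\lambda,\cdot\rangle$ is minimal. Let $Z$ be the linear space parallel to $P_0$, so that $\lambda\in Z^\perp$. Since $P$ has finitely many vertices,
$$\arg\min_P\langle\tau,\cdot\rangle=\arg\min_{P_0}\langle\tau,\cdot\rangle\quad\text{for all }\tau\text{ near }\lambda. \tag{1}$$
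A link is *used* if $f_e>0$.

**Definition 3: Regularity.** The equilibrium $(f,\lambda)$ is regular if the following hold.

- **(R1)** For every link, $\lambda_e>0$ and $\Gamma_e$ is an embedded $C^1$ arc near $(f_e,\lambda_e)$. For a used link, this point is interior to the arc. For an unused link, the arc is the graph of a $C^1$ function on an interval $[0,\varepsilon)$.
- **(R2)** The flow $f$ lies in the relative interior of $P_0$.
- **(R3)** Let $\Lambda$ be the space of pairs $(z,w)$ such that each $(z_e,w_e)$ is tangent to $\Gamma_e$ at $(f_e,\lambda_e)$. Then $\Lambda\cap(Z\times Z^\perp)=\{0\}$.

Condition (R2) is strict complementarity. It implies that the elements of $Z$ are circulations supported on used links.

**Remark 1.** Suppose all slopes $R_e$ at the equilibrium are finite and nonnegative. Then (R3) holds whenever the used links of slope zero contain no undirected cycle. Indeed, an element of the intersection satisfies $0=\langle z,w\rangle=\sum_e R_ez_e^2$. Thus $z$ is a circulation on a forest, and $z=w=0$.

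From now on $(f,\lambda)$ is regular, and we write $z=x-f$ and $w=\tau-\lambda$.

## III. Response of the equilibrium to demand

Call $(z,w)$ *admissible* if $(f_e+z_e,\lambda_e+w_e)\in\Gamma_e$ for all $e$.

**Lemma 1.**

(a) There is a constant $c_0$ such that every small admissible pair satisfies
$$\|(z,w)\|\le c_0\big(\operatorname{dist}(z,Z)+\operatorname{dist}(w,Z^\perp)\big).$$

(b) Let $\bar z,\bar w\in\mathbb R^E$, with $\bar z_e\ge0$ on unused links. For small $t\ge0$ there is a unique small admissible pair with $z\in t\bar z+Z$ and $w\in t\bar w+Z^\perp$. It is $C^1$ in $t$ and vanishes at $t=0$. If $\bar z$ vanishes on unused links, negative $t$ is also allowed.

*Proof:* Extend the arcs of the unused links to negative flows as $C^1$ graphs. Near $0$, the admissible pairs then form an $m$-dimensional $C^1$ manifold with tangent space $\Lambda$. Project it to the $m$-dimensional space $(\mathbb R^E/Z)\times(\mathbb R^E/Z^\perp)$. By (R3) and the inverse function theorem, the projection has a local $C^1$ inverse. This gives both claims. In (b) the extension is not used, because $z_e=t\bar z_e\ge0$ on unused links. ∎

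**Proposition 1: Demand response.** Multiply all demands by $1+\theta$. For small $|\theta|$ there is exactly one Nash equilibrium $(f(\theta),\lambda(\theta))$ near $(f,\lambda)$. Its derivative at $\theta=0$ is the unique $(h,\eta)\in\Lambda$ with
$$h\in f+Z,\qquad \eta\in Z^\perp .$$

*Proof:* By (1) and (R2), a nearby admissible pair is a Nash equilibrium for the new demands exactly when $x/(1+\theta)\in P_0$ and $\langle\tau,\cdot\rangle$ is constant on $P_0$. Equivalently, $z\in\theta f+Z$ and $w\in Z^\perp$. Apply Lemma 1(b). Uniqueness of $(h,\eta)$ follows from (R3). ∎

Define
$$g=h-f\in Z,\qquad \mu=\lambda+\eta\in Z^\perp .$$
The vector $g$ is the derivative of the normalized flow $f(\theta)/(1+\theta)$. The vector $\mu$ extrapolates the travel times linearly to twice the demand.

**Definition 4: Shortcuts and receding facets.** Since $\mu\in Z^\perp$, all $\lambda$-shortest routes of a pair have the same $\mu$-length. A route of that pair with smaller $\mu$-length is a *shortcut*.

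For a facet $F$ of $P_0$, let $\nu_F\in Z$ be its inner unit normal, and put
$$\alpha(F)=\min\{\alpha\in[0,1] : f\in\alpha P_0+(1-\alpha)F\}.$$
The facet is *receding* if $\langle g,\nu_F\rangle>0$, that is, if the normalized flow moves away from it as demand grows. Finally, set
$$\hat\alpha=\begin{cases}0&\text{if there is a shortcut,}\\ \min\{\alpha(F):F\text{ receding}\}&\text{otherwise.}\end{cases}\tag{2}$$

There is a *tie* if a route that is not $\lambda$-shortest has the same $\mu$-length as the $\lambda$-shortest routes of its pair. There is also a tie if a facet with $\alpha(F)<\hat\alpha$ satisfies $\langle g,\nu_F\rangle=0$.

**Lemma 2: Cost identity.** Every state satisfies
$$C(x,\tau)-C(f,\lambda)=\langle\mu,z\rangle-\langle g,w\rangle+\langle z,w\rangle+\sum_e(h_ew_e-\eta_ez_e).\tag{3}$$
In particular, near $(f,\lambda)$,
$$C(x,\tau)-C(f,\lambda)=\langle\mu,z\rangle-\langle g,w\rangle+o(\|(z,w)\|).\tag{4}$$

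*Proof:* Both sides of (3) equal $\langle\lambda,z\rangle+\langle f,w\rangle+\langle z,w\rangle$. The linear form $h_ew_e-\eta_ez_e$ vanishes on the tangent line of $\Gamma_e$, because $(h_e,\eta_e)$ lies on that line. This gives (4). ∎

## IV. The local threshold

### A. General networks

**Theorem 1: Local Stackelberg threshold.** Let $(f,\lambda)$ be a regular Nash equilibrium of any network.

(a) If $\hat\alpha<\alpha<1$, there is a $C^1$ path of $\alpha$-equilibria starting at $(f,\lambda)$ along which the cost strictly decreases.

(b) If there is no tie and $\alpha<\hat\alpha$, there is $c>0$ such that every $\alpha$-equilibrium near $(f,\lambda)$ satisfies
$$C(x,\tau)\ge C(f,\lambda)+c\,\|(z,w)\|.$$

Hence $\alpha^\star\le\alpha^{\rm loc}\le\hat\alpha$, and $\alpha^{\rm loc}=\hat\alpha$ when there is no tie.

*Proof of (a):* Suppose first that there is a shortcut. Then some $p\in P$ has $\langle\mu,p-f\rangle<0$. Apply Lemma 1(b) with $(\bar z,\bar w)=(p-f,0)$. This gives
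$$x=tp+(1-t)q,\qquad q\in f+Z,\qquad \tau\in Z^\perp,$$
with $q\to f$ as $t\to0$. For small $t$, (R2) gives $q\in P_0$. By (1), the state is a $t$-equilibrium, and hence an $\alpha$-equilibrium. By (4), the derivative of the cost at $t=0$ is $\langle\mu,p-f\rangle<0$.

Otherwise, take a receding facet $F$ with $\alpha(F)<\alpha$. Write $f=\alpha(F)p_0+(1-\alpha(F))q$ with $p_0\in P_0$ and $q\in F$. The point $p=q+(f-q)/\alpha$ lies strictly between $f$ and $p_0$, so it is in the relative interior of $P_0$. Apply Lemma 1(b) with $(\bar z,\bar w)=(0,\nu_F)$. Then
$$x=\alpha(p+z/\alpha)+(1-\alpha)q,\qquad z\in Z,\qquad \tau\in t\nu_F+Z^\perp .$$
For small $t$ we have $p+z/\alpha\in P_0$, and $q$ minimizes $\langle\tau,\cdot\rangle$ over $P$ by (1). So the state is an $\alpha$-equilibrium. By (4), the derivative of the cost at $t=0$ is $-\langle g,\nu_F\rangle<0$.

*Proof of (b):* We may assume $\alpha>0$. Consider an $\alpha$-equilibrium $x=\alpha p+(1-\alpha)q$ near $(f,\lambda)$. We bound the two linear terms of (4).

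There is neither a shortcut nor a tie. So $\langle\mu,\cdot\rangle$ is strictly larger at every vertex of $P$ outside $P_0$ than on $P_0$. Write $x$ as a convex combination of vertices, with total weight $\beta$ outside $P_0$. Then $\langle\mu,z\rangle$ is at least a positive constant times $\beta$, while $\operatorname{dist}(z,Z)$ is at most a constant times $\beta$. Hence, for some $c_1>0$,
$$\langle\mu,z\rangle\ge c_1\operatorname{dist}(z,Z).\tag{5}$$

By (1), $q\in P_0$. In a small enough neighborhood, every facet $F$ containing $q$ has $\alpha(F)\le\alpha$. Indeed, suppose a sequence of $\alpha$-equilibria with $q\in F$ converges to $(f,\lambda)$. By compactness, $f=\alpha p'+(1-\alpha)q'$ with $p'\in P$ and $q'\in F$. Since $P_0$ is a face containing $f$, we have $p'\in P_0$, so $\alpha(F)\le\alpha$.

As $\alpha<\hat\alpha$ and there is no tie, all facets containing $q$ satisfy $\langle g,\nu_F\rangle\le-c_2$ for a fixed $c_2>0$. The point $q$ minimizes $\langle w,\cdot\rangle$ over $P_0$. So the projection of $w$ on $Z$ equals $\sum_{F\ni q}\beta_F\nu_F$ with $\beta_F\ge0$. Therefore
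$$-\langle g,w\rangle\ge c_2\sum_F\beta_F\ge c_2\operatorname{dist}(w,Z^\perp).\tag{6}$$
The claim follows from (4), (5), (6) and Lemma 1(a). ∎

Thus, in the absence of ties, $\hat\alpha$ is the compliance rate above which an improvement can be phased in continuously without first raising the cost.

### B. One origin-destination pair

Call a link *rising* if $g_e>0$, that is, if its share of the total traffic increases to first order with demand.

**Corollary 1: Rising-link formula.** For one pair and a regular equilibrium without shortcuts,
$$\hat\alpha=\min\{f_e/r : e\text{ rising}\}.\tag{7}$$

*Proof:* Let $\pi$ be the $\lambda$-distance from $o$, and call $e=(u,v)$ *tight* if $\lambda_e=\pi_v-\pi_u$. Tight links form an acyclic graph, because $\lambda>0$. So $P_0$ is the set of nonnegative $o$–$d$ flows of value $r$ on tight links. Each facet therefore has the form $F_e=\{x\in P_0:x_e=0\}$, and it is receding exactly when $g_e>0$.

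Extend the notation $\alpha(\cdot)$ to nonempty faces. Then $\alpha(F_e)=f_e/r$. Indeed, the leader must carry all the flow on $e$, and it suffices to give the leader the routes through $e$ in a decomposition of $f$.

It remains to consider a rising link $e$ for which $F_e$ is not a facet. Since $g\in Z$, the coordinate $x_e$ is not constant on $P_0$. So some shortest route avoids $e$, and $F_e\ne\emptyset$. The projection of the $e$-th unit vector on $Z$ is a nonnegative combination of the normals of the facets containing $F_e$. As $g_e>0$, one such facet $F$ is receding, and $\alpha(F)\le f_e/r$. Thus $e$ does not lower the minimum. ∎

**Remark 2.** Suppose there are several pairs, and each point of $P_0$ determines the link flows $f^i$ of every pair. Then $P_0$ is affinely equivalent to a product of one-pair polytopes. Without shortcuts, $\hat\alpha$ is therefore the smallest of the shares $f^i_e/r_i$ that rise with demand.

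### C. Horizontal queues

On parallel links, the best Nash equilibrium has exactly one used link in free flow [10]. On a general network, a path takes the place of that link.

**Theorem 2: Horizontal queues.** Consider a regular equilibrium with one pair, horizontal queues and travel time $L$. Assume that every congested link has a finite negative slope.

(a) The used free-flow links form a forest. This forest connects $o$ to $d$ if and only if the derivative $\dot L$ of the travel time with respect to $\theta$ is nonnegative.

(b) In that case, let $Q$ be the undirected $o$–$d$ path of the forest, and let $Q^+$ be the set of links that it traverses forward. Then
$$\alpha^\star\le\alpha^{\rm loc}=\min_{e\in Q^+}\frac{f_e}{r}\le\frac{1}{C(f,\lambda)}\sum_{e\text{ in free flow}}f_ea_e .$$

*Proof:* A cycle of used free-flow links gives a nonzero $\chi\in Z$ with $(\chi,0)\in\Lambda$, contrary to (R3). Writing $R_e$ for the slopes, we have
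$$r\dot L=\langle f,\eta\rangle=\langle h,\eta\rangle=\sum_{e\text{ congested}}R_eh_e^2 .$$
If $\dot L\ge0$, then $h$ vanishes on congested links. It is then a signed flow of value $r$ on the forest, so $Q$ exists.

Conversely, suppose $Q$ exists, and let $\chi_Q$ be its signed incidence vector. Then $(r\chi_Q,0)$ satisfies the conditions of Proposition 1. So it equals $(h,\eta)$, and $\dot L=0$.

In this case $\mu=\lambda$. Moreover $g_e=r-f_e$ on $Q^+$, and $g_e<0$ on every other used link. Hence there is neither a shortcut nor a tie, and the equality in (b) follows from Theorem 1 and Corollary 1. Finally, $L=\langle\lambda,\chi_Q\rangle\le\sum_{e\in Q^+}a_e$, so
$$\alpha^{\rm loc}\,C(f,\lambda)=\alpha^{\rm loc}\,rL\le\sum_{e\in Q^+}f_ea_e .\qquad ∎$$

For instance, under these hypotheses, suppose a tenth of all travel time is spent on uncongested links. Then any compliance rate above ten percent allows a strict improvement, whatever the topology.

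We now compare with [8]. Take parallel links with $a_1<a_2<\cdots$, and let $\hat x_j(k)$ be the congested flow of link $j$ at latency $a_k$. Suppose the best Nash equilibrium satisfies the hypotheses of Theorem 2, and that its last used link is $k\ge2$. Then
$$\alpha^{\rm loc}=\frac{f_k}{r}=1-\frac1r\sum_{j<k}\hat x_j(k).$$
The threshold of [8, Proposition 6] is
$$1-\frac1r\max_{l<k}\Big(x_l^{\max}+\sum_{j<l}\hat x_j(l)\Big),$$
and the term $l=k-1$ shows that it is strictly smaller. Between the two values, every improvement requires a jump.

**Proposition 2.** In this parallel network, if $\alpha<f_k/r$, no continuous path of $\alpha$-equilibria joins $(f,\lambda)$ to an improving state.

*Proof:* Along such a path, let $L(t)=\min_j\tau_j(t)$. The cost is at least $rL(t)$, so $L(t)<a_k$ at some time. Let $t_0$ be the infimum of these times. Whenever $L(t)<a_k$, the followers use only links $j<k$. By continuity, $\sum_{j<k}x_j(t_0)\ge(1-\alpha)r$. But $L(t_0)=a_k$, so $x_j(t_0)\le\hat x_j(k)$ for $j<k$. Hence $\alpha r\ge f_k$. ∎

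## V. Stackelberg threshold

In the rest of the article there is one pair, and the latencies $\ell_e$ are continuous and nondecreasing. We now admit strategies that move the state far from the equilibrium.

### A. Removing the followers from a link

**Definition 5: Crossing number.** A *bond* is a partition $(U,W)$ of $V$ into two parts that each induce a connected undirected graph. Let $\kappa(G)$ be the largest number of links from $U$ to $W$ on one route, over all bonds and routes.

**Proposition 3.** We have $\kappa(G)\le n/2$. If $G$ is series-parallel, then $\kappa(G)=1$.

*Proof:* The links of a route that go from $U$ to $W$ have distinct tails and distinct heads. This gives the first claim.

Suppose a route has two such links. Close it into a cycle with an extra link $(d,o)$. The cycle has at least two maximal segments in $U$ and two in $W$. Take a shortest undirected path within $U$ joining two different segments. Its ends divide the cycle into two sides, each containing a node of $W$. Take a shortest undirected path within $W$ joining the two sides.

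These two paths are disjoint and meet the cycle only at their ends, which alternate. Together with the cycle they form a subdivision of $K_4$. A series-parallel network with the added link $(d,o)$ contains no such subdivision [6]. ∎

**Lemma 3.** In every $\alpha$-equilibrium, the followers' flow satisfies
$$y_e\ge f_e-\kappa(G)\,\alpha r\qquad\text{for all }e.$$

*Proof:* Build a digraph $D$ on $V$. It has an arc along $e$ if $z_e>0$ and $y_e>0$, and an arc against $e$ if $z_e<0$.

We first show that $D$ is acyclic. Let $\chi$ be the signed incidence vector of a directed cycle of $D$. Its forward links carry followers, so they are tight for $\tau$, and $\langle\tau,\chi\rangle\le0$. Its backward links have $f_e>0$, so they are tight for $\lambda$, and $\langle\lambda,\chi\rangle\ge0$. Monotonicity gives $\chi_ew_e\ge0$ for all $e$. Hence all these inequalities are equalities.

Every link of the cycle is therefore tight for $\lambda$. So $f+t\chi\in P_0$ for small $t>0$, and $\chi\in Z$. These links also have $z_e\ne0$ and $w_e=0$, which forces $\ell'_e(f_e)=0$. Thus $(\chi,0)$ violates (R3), and $D$ is acyclic.

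Now let $e=(u,v)$. If $z_e\ge0$, then $y_e\ge f_e-s_e\ge f_e-\alpha r$. Suppose $z_e<0$. Then $D$ has an arc from $v$ to $u$, so the set $U_0$ of nodes reachable from $u$ in $D$ omits $v$. Let $W$ be the undirected component of $v$ in $G-U_0$, and let $U=V\setminus W$. This is a bond, and every link between its parts has an end in $U_0$.

No arc of $D$ leaves $U_0$. Hence links $b$ from $W$ to $U$ have $z_b\ge0$. Links $b$ from $U$ to $W$ have $z_b\le0$ or $y_b=0$, and in both cases $z_b\le s_b$. Since $z$ is a circulation,
$$0\le\sum_{b:\,W\to U}z_b=\sum_{b:\,U\to W}z_b\le z_e-s_e+\sum_{b:\,U\to W}s_b\le y_e-f_e+\kappa(G)\,\alpha r .\qquad ∎$$

### B. Bounds and exactness

**Theorem 3: Stackelberg threshold.** Consider a regular equilibrium with one pair and nondecreasing latencies. Suppose that all latencies are affine, or that all are convex and $h\ge0$. Then
$$\frac{2\hat\alpha}{n}\le\frac{\hat\alpha}{\kappa(G)}\le\alpha^\star\le\hat\alpha .$$
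No assumption on ties is needed.

*Proof:* The outer inequalities are Proposition 3 and Theorem 1(a). For the middle one, we may assume that there is no shortcut.

Consider an improving $\alpha$-equilibrium. In (3), we have $\langle\mu,z\rangle\ge0$, and monotonicity gives $\langle z,w\rangle\ge0$. Under either hypothesis,
$$h_ew_e-\eta_ez_e=h_e\big(w_e-\ell'_e(f_e)z_e\big)\ge0 .$$
Since the cost has decreased, $\langle g,w\rangle>0$.

Let $\pi'$ be the $\tau$-distance from $o$, and put $\sigma_e=\tau_e-(\pi'_v-\pi'_u)\ge0$ for $e=(u,v)$. As $g$ is a circulation orthogonal to $\lambda$, we have $\langle g,w\rangle=\sum_eg_e\sigma_e$. So some rising link has $\sigma_e>0$, and therefore carries no followers. Lemma 3 and (7) give $\kappa(G)\,\alpha r\ge f_e\ge\hat\alpha r$. ∎

**Theorem 4: Series-parallel networks.**

(a) On a series-parallel network with convex nondecreasing latencies, every regular equilibrium satisfies $\alpha^\star=\alpha^{\rm loc}=\hat\alpha$.

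(b) Let $G$ be acyclic and not series-parallel, and let $\varepsilon>0$. There are convex nondecreasing latencies on $G$ and a regular equilibrium with $\alpha^\star\le\varepsilon$ and $\alpha^{\rm loc}=\hat\alpha\ge1-\varepsilon$.

*Proof of (a):* By Theorem 3 and Proposition 3, it suffices to show that $h\ge0$. Decompose $h$ into undirected cycles and simple undirected $o$–$d$ paths, each agreeing in sign with $h$. A cycle $\chi$ in this decomposition lies in $Z$, so
$$0=\langle\eta,\chi\rangle=\sum_{e:\,\chi_e\neq0}\ell'_e(f_e)\,|h_e| .$$
All its slopes vanish, contrary to (R3). So only paths occur. In a series-parallel network every simple undirected $o$–$d$ path is directed, by induction on the construction. Hence $h\ge0$.

*Proof of (b):* First take the Wheatstone network with demand $r\ge4$ and the following data.

| link | $\ell_e(x)$ | $f_e$ | $h_e$ | controlled flow $x_e$ |
|---|---|---|---|---|
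| $ou$ | $x$ | $3$ | $1/4$ | $61/20$ |
| $ud$ | $2+\frac{r-1}{4r-2}$ | $1$ | $1/2$ | $2$ |
| $uv$ | $\max(x,39/20)$ | $2$ | $-1/4$ | $21/20$ |
| $ov$ | $5$ | $r-3$ | $r-1/4$ | $r-61/20$ |
| $vd$ | $\frac{x}{4r-2}$ | $r-1$ | $r-1/2$ | $r-2$ |

Under $f$, all three routes have latency $L=5+\frac{r-1}{4r-2}$. The equilibrium is regular by Remark 1. The listed $h$ gives every route the $\eta$-length $1/4$, so it is the demand response. There is neither a shortcut nor a tie, and the rising links are $ov$ and $vd$. Hence $\alpha^{\rm loc}=\hat\alpha=1-3/r$.

Now let the leader send two units along $oud$. The last column is an induced equilibrium. The followers' routes have latency $L-\frac1{4r-2}$, and the leader's route has latency $L+\frac1{20}$. The cost changes by
$$\frac1{10}-\frac{r-2}{4r-2}\le\frac1{10}-\frac17<0 .$$
So $\alpha^\star\le2/r$, and it suffices to take $r$ large.

An acyclic two-terminal network that is not series-parallel contains a subdivision of the Wheatstone network [6], [17]. Split each latency evenly along its subdivided link. Connect the subdivision to $o$ and $d$ by paths with positive constant latencies. By acyclicity, these paths meet it only at its terminals. Give all remaining links a sufficiently large constant latency. The preceding computation then applies. ∎

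**Remark 3: Regularity on series-parallel networks.** Suppose the latencies are positive, convex, strictly increasing and $C^1$, as the standard BPR functions are. Then Theorem 4(a) applies at all but at most $m$ demands.

Conditions (R1) and (R3) follow from the hypotheses and Remark 1 once (R2) holds. For (R2), we claim that the equilibrium travel time increases strictly with demand, and that a link on a shortest route at one demand (possibly zero) is used at every larger demand. Both claims hold for one link and pass to series compositions.

In a parallel composition, a larger demand increases the flow in some branch, and so increases the travel time. Every branch that was shortest must then receive more flow, which completes the induction. Thus each link is unused while on a shortest route for at most one demand.

**Remark 4: The formula of Sharma and Williamson.** For parallel affine links, [14] shows that $\alpha^\star r$ is the least Nash flow on a link that carries more flow in the system optimum. With positive slopes and a regular equilibrium, this is a special case of Theorem 4(a).

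Indeed, the flow $(f+h)/2$ has marginal costs $\mu$. Without a shortcut it is the system optimum, and it exceeds $f$ exactly on the rising links. With a shortcut, the optimum uses a link that $f$ does not, and both formulas give zero.

## VI. Complexity of the threshold

On an acyclic network with rational affine latencies and a regular equilibrium, $\hat\alpha$ is computable in polynomial time. One solves a convex quadratic program for $f$ [2], a linear system for $h$, and a shortest path problem for $\mu$. By Theorem 3, this approximates $\alpha^\star$ within a factor $n/2$. We show that the exponent of $n$ is optimal unless P = NP.

**Theorem 5: Hardness.** For every $\delta\in(0,1)$, it is NP-hard to compute a number in $[\alpha^\star,n^{1-\delta}\alpha^\star]$. This holds for acyclic networks with one pair, affine latencies with nonnegative coefficients, and a regular equilibrium.

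### A. Construction

Take a 3-CNF formula with $M\ge2$ clauses, each on three distinct variables, and an integer $K\ge2$. The network will have a direct link from $o$ to $d$, from which the leader must remove the followers. Compliant flow on links called *pumps* draws followers away from it, and compliant flow on *brakes* sends them back.

The *backbone* consists of $K$ identical blocks in series. A block is a series composition of one gadget for each variable, followed by a path containing $M-1$ brakes. The gadget of a variable consists of two parallel paths, one for each literal. The path of a literal contains one pump for each clause in which that literal occurs.

Pumps and brakes are called *special*, and the end nodes of the paths just described are called *junctions*. The other backbone links are *connectors*. They are placed so that special links share no node with one another and contain no junction.

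We add nodes $o,d$ and the following links.

- For each block and clause, four *rails* join $o$, the three pumps of the clause in their order, and $d$ into a route. We call this route a *chain*.
- For each brake $(u,v)$, there are rails $(o,v)$ and $(u,d)$. For each junction $u$, there is a rail $(o,u)$.
- For each backbone node $u$, there are *feeders* $(o,u)$ and $(u,d)$.
- There is one *bypass* $(o,d)$, indexed by $0$.

Connectors and feeders are called *stiff*. The network is acyclic, and $n\le m=O(KM)$. Each backbone node meets exactly one rail, so the rails and the bypass form a forest.

Number the nodes $0,\dots,n-1$ in topological order. Let $\lambda_e\ge1$ be the number of the head of $e$ minus that of its tail. Every route then has length $L=n-1$.

Put $\varepsilon=1/(4m^2)$ and $B=30m^5$. To define $f$, send one unit on the bypass. Complete every other link to a route using feeders, and send $\varepsilon$ along that route if the link is special, and $B$ otherwise. Special links then carry exactly $\varepsilon$, while rails and stiff links carry at least $B$.

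Let $r$ be the total flow and $\rho=\varepsilon/(8m^2r)$. Define
$$\ell_e(x)=\lambda_e+R_e(x-f_e),\qquad R_e=\begin{cases}0&\text{on rails and the bypass,}\\ \rho&\text{on special links,}\\ 1/r&\text{on stiff links.}\end{cases}$$
All coefficients are nonnegative. The state $(f,\lambda)$ is a Nash equilibrium, and it is regular by Remark 1.

### B. Effect of a strategy

For a leader's flow $s$ and a chain $c$, let $\bar s_c$ be the largest value of $s$ on the pumps of $c$. Put
$$\Phi(s)=\sum_{\text{chains }c}\bar s_c-\sum_{\text{brakes }e}s_e .$$

**Lemma 4.** Consider an $\alpha$-equilibrium with $\alpha r\le1$, and write the followers' latency as $L-\Delta$. Then $\Delta\ge0$, and:

(a) $|w_e|\le\Delta+6\rho m^2$ for every link;

(b) if $\Delta\le\rho\varepsilon$, then $|1-x_0-\Phi(s)|\le1/2$.

*Proof:* The bypass gives $\Delta\ge0$. By Lemma 3, the followers use every rail and stiff link, and $z_e\ge-m$ for all $e$. The values of $z$ sum to zero over the links leaving any initial segment of the topological order. Hence $|z_e|\le m^2$ for all $e$, and $|w_e|\le\rho m^2$ on special links.

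Let $\varphi_u$ be the change in the distance from $o$ to $u$, so that $\varphi_o=0$ and $\varphi_d=-\Delta$. Every link $e=(u,v)$ satisfies $w_e\ge\varphi_v-\varphi_u$, with equality if followers use it. So $\varphi$ is constant across rails, and rises by at most $\rho m^2$ across a pump. Every backbone node lies on a chain or is joined to $o$ or $d$ by a rail. Therefore
$$-\Delta-3\rho m^2\le\varphi_u\le3\rho m^2\quad\text{for all }u.$$
This proves (a) on stiff links, and it already holds on the others.

Now suppose $\Delta\le\rho\varepsilon$. We estimate $z$ on three kinds of link.

*Stiff links.* By (a), $|z_e|=r|w_e|\le7\rho m^2r\le\varepsilon$.

*Brakes.* Since $x_e\ge s_e$, we have $z_e\ge s_e-\varepsilon$, with equality if the brake carries no followers. If it carries followers, its two rails give $\rho z_e=\Delta$, so $z_e\le\varepsilon$. In both cases $|z_e-s_e|\le\varepsilon$.

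*Pumps.* On a chain $c$, the pump attaining $\bar s_c$ has $z_e\ge\bar s_c-\varepsilon$. Some pump of $c$ also has $z_e\le\bar s_c$. This is clear if one of them carries no followers. Otherwise the chain is a shortest route, so the values $\rho z_e$ on its pumps sum to $-\Delta\le0$. All other links at the interior nodes of the chain are stiff. By conservation, the values of $z$ along the chain differ by at most $m\varepsilon$. Hence $|z_e-\bar s_c|\le(m+1)\varepsilon$ on every pump of $c$.

Let $U$ consist of $o$ and the heads of the rails leaving $o$. Apart from stiff links, the links leaving $U$ are the bypass and the first pump of each chain, and the links entering $U$ are the brakes. Conservation of $z$ across this cut gives
$$|z_0+\Phi(s)|\le m(m+1)\varepsilon\le1/2 .$$
Since $z_0=x_0-1$, this is (b). ∎

### C. Proof of Theorem 5

*Satisfiable formulas.* Let the leader send $2/K\le1$ units through the whole backbone, following a satisfying assignment in every block. An induced equilibrium exists by [2]. The route contains a pump of each of the $KM$ chains and all $K(M-1)$ brakes, so $\Phi(s)=2$.

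Since $x_0\ge0$, the conclusion of Lemma 4(b) fails. Hence $\Delta>\rho\varepsilon$, that is, $\rho<4m^2\Delta$. By Lemma 4(a), the leader's route has latency at most $L+25m^5\Delta$. The cost therefore changes by at most
$$25m^5\Delta-(r-1)\Delta<0 .$$
So $\alpha^\star\le2/(Kr)$.

*Unsatisfiable formulas.* Suppose a strategy $s$ with $\alpha r\le1$ induces an improving state. The cost is at least $r(L-\Delta)$, so $\Delta>0$.

Consider the strategies $s(t)=(1-t)\alpha f+ts$ for $t\in[0,1]$. The induced total flow $x(t)$ minimizes $\sum_e\int_0^{x_e}\ell_e$ over $s(t)+(1-\alpha)P$ [2]. This function is strictly convex on $P$, because the links of slope zero form a forest. So $x(t)$ is unique and continuous, and $x(0)=f$.

Let $t_0=\inf\{t:\Delta(t)>0\}$. Then $\Delta(t_0)=0$. Followers avoid the bypass whenever $\Delta>0$, so continuity gives $x_0(t_0)=s_0(t_0)$. By Lemma 4(b),
$$s_0(t_0)+\Phi(s(t_0))\ge1/2.\tag{8}$$

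The function $s\mapsto s_0+\Phi(s)$ is convex and positively homogeneous. The left side of (8) is therefore at most $\alpha r$ times the largest value of this function on a unit route flow. That value is $1$ for the bypass. For any other route, it is the number of chains in which the route uses a pump, minus the number of brakes that it uses.

In each block, a route uses pumps of at most one literal of each variable. As the formula is unsatisfiable, it uses pumps of at most $M-1$ chains there. To proceed to a later block, it must cross all $M-1$ brakes. Its value is therefore at most $M-1$. Now (8) gives $\alpha r\ge1/(2M)$, so $\alpha^\star\ge1/(2Mr)$.

*The gap.* The two bounds differ by a factor $K/(4M)$, while $n=O(KM)$. For fixed $\delta$, some $K$ polynomial in $M$ makes $K/(4M)>n^{1-\delta}$. The construction then has polynomial size, and the stated approximation would decide 3-SAT. ∎

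## VII. Discussion and concluding remarks

At a regular equilibrium without ties, the compliance needed for a gradual improvement is determined by how uncontrolled traffic responds to demand. For one pair, a planner first tests for shortcuts, and then finds the least loaded link whose share is growing. On series-parallel networks with convex nondecreasing latencies, no strategy succeeds with fewer drivers. On other networks, a driver can displace followers several times along one route. This can lower the threshold, and it is also the source of the hardness in Theorem 5.

Three limitations remain. First, with horizontal queues or several pairs we determine only the local threshold, which is an upper bound on $\alpha^\star$. Second, for several pairs the face $P_0$ may have exponentially many facets, and we give no efficient way to evaluate (2) in general. Third, our paths consist of static equilibria. We do not claim that the states along them are stable under any particular model of driver adjustment.
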